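\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\sB}{\mathsf B}
\newcommand{\cv}{\operatorname{cv}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\normalfont The Structure-Agnostic Efficiency Bound and\\ Optimal Confidence Intervals for Partial Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
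\maketitle

\begin{abstract}
We develop an efficiency theory for the partial linear coefficient when two distinct black-box learners fit the nuisances and their errors need not be negligible. \citet{hu2026} identified the order of the minimax risk. An order neither yields a confidence interval nor ranks learners of comparable quality. Let learner $q\in\{\mu,\pi\}$ have approximation error $a_q$ and localized complexity $s_q^2$, in units of the noise, and define
\[
B=\Big(a_\mu+\frac{s_\mu^2}{t}\Big)\Big(a_\pi+\frac{s_\pi^2}{t}\Big),
\qquad\text{where}\qquad
t^2=\Big(a_\mu+\frac{s_\mu^2}{t}\Big)^2+\Big(a_\pi+\frac{s_\pi^2}{t}\Big)^2 .
\]
For nuisance classes on which $L_2$ closeness implies uniform closeness, we prove that the minimax mean-squared error is $(1+o(1))\{1/(n\sigma)+B^2/\sigma^2\}$, where $\sigma$ bounds the residual treatment variance from below. We also construct an asymptotically shortest honest confidence interval of fixed length. Both results hold inside, on and beyond the boundary of the root-$n$ region, with no convexity, smoothness or sparsity assumption. The main new ingredient is a spectral inequality, which shows that the bias of double machine learning is within $B$ of an affine function on a confidence set for the nuisances. The number $t$ gives an exact rule for learner selection: each nuisance should use the learner that minimizes $a+s^2/t$. A bound of the same form holds for a mean with missing outcomes.
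\end{abstract}

\section{Introduction}\label{sec:intro}

Double machine learning (DML) estimates a causal coefficient while leaving the nuisance functions to flexible learners \citep{chernozhukov2018}. When the learners are accurate enough, classical efficiency theory supplies the best variance, an estimator that attains it, and the shortest confidence interval. When they are not, the bias is at least as large as the standard error, and the structure-agnostic theory has so far supplied only orders of magnitude. This paper extends efficiency theory to that regime.

We observe $n$ independent copies of $(X,T,Y)$ from the partial linear model (PLM)
\begin{equation}\label{eq:plm}
\begin{aligned}
Y&=\beta T+\mu(X)+\varepsilon_Y, &\qquad \EE[\varepsilon_Y\mid X,T]&=0,\\
T&=\pi(X)+\varepsilon_T, &\qquad \EE[\varepsilon_T\mid X]&=0 .
\end{aligned}
\end{equation}
The learner for nuisance $q\in\{\mu,\pi\}$ is described by an approximation budget $a_q$ and a stochastic budget $s_q$. \citet{gu2025} asked how accurately $\beta$ can be estimated in terms of these four numbers. The upper bound of \citet{gu2026} and the lower bound of \citet{hu2026} show that the minimax error has order $n^{-1/2}+B_{\rm HS}$, where
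\begin{equation}\label{eq:HS}
B_{\rm HS}=a_\mu a_\pi+\min\{a_\pi s_\mu+s_\pi^2,\ a_\mu s_\pi+s_\mu^2\}.
\end{equation}
Hu and Simchi-Levi conclude that the two learners should be chosen jointly.

A rate leaves two practical problems unsolved. The first is inference. Once $\sqrt n\,B_{\rm HS}$ does not vanish, the coverage of an interval depends on the size of the bias, and its order is not enough. This already happens when both learners converge at the familiar rate $n^{-1/4}$. The second is selection, since a formula that holds up to constants cannot compare learners whose errors have the same order. Both problems lead to the following question.

\begin{center}
\emph{What replaces the semiparametric efficiency bound when nuisance errors are not negligible,\\ and which estimator and confidence interval attain it?}
\end{center}

We answer it in the model of Section~\ref{sec:setup}. Let $t>0$ be the unique solution of the middle equation below, and define $B$ by the last:
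\begin{equation}\label{eq:B}
r_q=a_q+\frac{s_q^2}{t},\qquad t^2=r_\mu^2+r_\pi^2,\qquad B=r_\mu r_\pi .
\end{equation}
If all budgets vanish, put $B=0$. For squared error and for fixed-length intervals, the problem is asymptotically as hard as that of observing one normal variable with mean $\beta+b$ and variance $1/(n\sigma)$, where $b$ is unknown and $|b|\le B/\sigma$. Here $\sigma$ is the lower bound on $\EE\varepsilon_T^2$. Thus the minimax mean-squared error satisfies
\[
\cE_n=(1+o(1))\Big\{\frac1{n\sigma}+\frac{B^2}{\sigma^2}\Big\},
\]
and the optimal half-length at level $1-\alpha$ is asymptotic to the $1-\alpha$ quantile of $|N(B/\sigma,1/(n\sigma))|$. The relative sizes of the four budgets and of $n^{-1/2}$ are unrestricted. The solution $t$ of \eqref{eq:B} acts as an exchange rate between complexity and approximation error that is common to both nuisances, and it determines the best pair of learners in any finite library.

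The upper bound needs a new estimator. The bias of DML is the inner product of the two nuisance errors. We build a confidence set for this pair of errors and show that the inner product is within $(1+o(1))B$ of an affine function on the entire set. An affine function can be estimated from a vanishing fraction of the sample. Equation \eqref{eq:B} arises from the leading eigenvector of a $2\times2$ covariance matrix. The same equation describes the hardest instance, in which one hidden direction uses all four budgets at once.

\paragraph{Notation:}
The norm and inner product of $L_2(\nu)$ are $\|\cdot\|$ and $\ip\cdot\cdot$, where $\nu$ is the law of $X$. We put $\delta_q=a_q+s_q$, $\delta_+=\delta_\mu\vee\delta_\pi$ and $\delta_-=\delta_\mu\wedge\delta_\pi$. For a pair $f=(f_\mu,f_\pi)$ and $c=(c_\mu,c_\pi)\in\RR^2$, we write $c\cdot f=c_\mu f_\mu+c_\pi f_\pi$. The relation $x_n\sim y_n$ means $x_n/y_n\to1$. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on the fixed model constants. With $Z$ standard normal, $\cv_\alpha(b,v)$ is the $1-\alpha$ quantile of $|b+vZ|$. The level $\alpha\in(0,1/2)$ is fixed.

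\section{Literature Review}\label{sec:lit}

\paragraph{Efficiency bounds and bias-aware inference.}
The H\'ajek--Le Cam theory gives exact lower bounds in regular problems \citep{vdv1998}. In the homoscedastic PLM they are attained by residualization when the nuisance remainder is $o(n^{-1/2})$ \citep{robinson1988,chernozhukov2018}. Results that keep the bias at leading order usually rely on specific geometry, such as the ellipsoids of \citet{pinsker1980}. \citet{donoho1994} treats linear functionals over convex sets, and \citet{ak2018} and \citet{akk2020} develop bias-aware intervals for regression coefficients on that basis. The folded normal critical value that we use comes from this literature. \citet{freeman2026} studies the local power of honest intervals. Our classes need not be convex, and our bias is bilinear in two unknown functions.

\paragraph{Structure-agnostic functional estimation.}
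\citet{bkw2026} and \citet{jin2025,jin2026} describe learners through their total errors and prove that the product of these errors is unavoidable up to constants. This corresponds to $s_\mu=s_\pi=0$, for which \eqref{eq:B} gives $B=a_\mu a_\pi$. \citet{liu2026} show that an estimator can be rate-optimal in such models and still be asymptotically inadmissible, which is one reason to look beyond rates.

\paragraph{Black-box learning in partial linear models.}
The four-budget problem is due to \citet{gu2025}. \citet{gyc2026} and \citet{gu2026} improve on DML by choosing weights that balance differences of functions in a learner class, an idea related to \citet{hw2021}. Our confidence set uses moment inequalities of the same kind. It imposes them on every linear combination of the two residuals, and the estimator uses the whole set instead of one point in it. \citet{hu2026} prove the matching rate lower bound with four experiments built from orthogonal code functions. We use their code functions and their binary observation model. The estimator, the formula \eqref{eq:B} and the optimality results are, to our knowledge, new.

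\section{Model Setup and Structure-Agnostic Efficiency}\label{sec:setup}

An exact bound depends on how noise and complexity are measured. We therefore fix these conventions first and then compare them with those of \citet{hu2026}.

\paragraph{The partial linear model.}
The covariate law $\nu$ is uniform on $[0,1]^d$. Fix $c_0\ge2$ and $\sigma\in(0,1]$. For classes $\cF_\mu,\cF_\pi$ of functions bounded by $c_0$, let $\cP(\cF_\mu,\cF_\pi)$ contain the laws that satisfy \eqref{eq:plm} with $\mu\in\cF_\mu$, $\pi\in\cF_\pi$, $|\beta|\vee|\varepsilon_Y|\vee|\varepsilon_T|\le c_0$, and
\begin{equation}\label{eq:var}
\EE[\varepsilon_Y^2\mid X,T]\le1,\qquad \EE[\varepsilon_T^2\mid X]\le1,\qquad \EE\varepsilon_T^2\ge\sigma .
\end{equation}
The first two bounds fix the units of $Y$ and $T$. The noise laws are otherwise unknown and may be heteroscedastic. The case $\sigma=1$ is that of homoscedastic treatment noise.

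\paragraph{Black-box learner budgets.}
Fix $L\ge2c_0$ and $\Lambda\ge3$. The efficiency bound will not depend on either number. A \emph{multiplier} is a random variable $\xi$, jointly distributed with $X$, such that $\EE[\xi\mid X]=0$, $\EE[\xi^2\mid X]\le1$ and $|\xi|\le L$. With $(X_i,\xi_i)$ independent copies of $(X,\xi)$, define
\[
\cR_n(u;\cG)=\sup_{g\in\cG}\ \sup_{\xi}\ \EE\sup_{g'\in\cG,\ \|g'-g\|\le u}\ \frac1n\sum_{i=1}^n\xi_i\,(g'-g)(X_i).
\]
A random sign is a multiplier, and every multiplier is dominated in convex order by $L$ times a random sign. Hence $\cR_n$ is a localized Rademacher complexity up to the factor $L$.

The budgets may depend on $n$. We assume that they tend to zero, and fix any sequences with
\begin{equation}\label{eq:seq}
\delta_++n^{-1/3}=o(\gamma_n),\qquad \gamma_n\le\gamma_n'\to0 .
\end{equation}
To avoid questions of measurability, all classes are countable. A target class $\cF$ belongs to $\cH_n(a,s)$ if it is bounded by $c_0$ and there is a learner class $\cG$, also bounded by $c_0$, such that:
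\begin{itemize}
\item[(H1)] every $f\in\cF$ has an approximant $g(f)\in\cG$ with $\|f-g(f)\|\le a$;
\item[(H2)] $\cR_n(u;\cG)\le s^2\max\{1,\ u/(\Lambda(a+s))\}$ for all $u>0$, the right side being $0$ if $s=0$;
\item[(H3)] if $f,f'\in\cF$ and $\|f-f'\|\le\gamma_n$, then $\|f-f'\|_\infty\le\gamma_n'$.
\end{itemize}
Condition (H2) says that the complexity is at most $s^2$ at the scale of the prediction error and grows at most linearly beyond it. A learner with budgets $(a,s)$ in the sense of \citet{hu2026} satisfies (H2) with $C\sqrt{s(a+s)}$ in place of $s$. This substitution does not change the order of \eqref{eq:HS}.

Condition (H3) is an additional assumption. It makes accurate fits uniformly consistent, at an arbitrarily slow rate. With a suitable $\gamma_n'$, it holds for all classes inside a shrinking uniform neighborhood, as in local minimax theory. It also holds for all subclasses of a fixed equicontinuous family.

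\paragraph{Minimax risk and minimax length.}
With outer suprema over $\cF_q\in\cH_n(a_q,s_q)$ and inner suprema over $P\in\cP(\cF_\mu,\cF_\pi)$, define
\[
\cE_n=\sup_{\cF_\mu,\cF_\pi}\inf_{\widehat\beta}\sup_{P}\EE_P(\widehat\beta-\beta)^2,
\qquad
\cL_n=\sup_{\cF_\mu,\cF_\pi}\inf\Big\{h:\ \sup_P P(|\widehat\beta-\beta|>h)\le\alpha\ \text{ for some }\widehat\beta\Big\}.
\]
Thus $\cL_n$ is the half-length of the shortest honest interval of fixed length. As in \citet{hu2026}, a procedure may depend on the classes and the budgets. It may also be randomized.

\section{The Structure-Agnostic Efficiency Bound}\label{sec:thms}

We state the lower bound, construct an estimator that attains it, and then draw the consequences. Throughout, \eqref{eq:seq} holds and $t,r_\mu,r_\pi,B$ are given by \eqref{eq:B}.

\begin{theorem}[Lower bound]\label{thm:lower}
As $n\to\infty$,
\[
\cE_n\ge(1-o(1))\Big\{\frac1{n\sigma}+\frac{B^2}{\sigma^2}\Big\},
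\qquad
\cL_n\ge(1-o(1))\,\cv_\alpha\Big(\frac B\sigma,\frac1{\sqrt{n\sigma}}\Big).
\]
\end{theorem}

\paragraph{Interpretation and comparison with earlier bounds.}
Suppose that both nuisances contain the same direction, chosen from $e^{nt^2/2}$ orthonormal candidates. Learner $q$ can include all the candidates at amplitude $s_q^2/t$, and its approximation budget allows a further amplitude $a_q$. The data cannot locate the direction as long as the sum of the two squared amplitudes is below $t^2$. These three facts give \eqref{eq:B}.

In each experiment of \citet{hu2026}, each nuisance uses only one of its two budgets. None of these experiments is least favorable in general. When all four budgets equal $s$, we have $B\approx2.19s^2$, whereas setting one budget of each nuisance to zero in \eqref{eq:B} gives at most $s^2$. Their $\chi^2$ calculation also requires twice the code entropy that is needed to hide the direction, so we replace it by a truncation argument.

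The order of $B$ is that of $B_{\rm HS}$ (Lemma~\ref{lem:B}). Two special cases of \eqref{eq:B} are
\[
B=\frac{s_\mu^2s_\pi^2}{\sqrt{s_\mu^4+s_\pi^4}}\quad\text{if }a_\mu=a_\pi=0,
\qquad
B\sim s_\mu^2+a_\mu\,\frac{a_\pi+\sqrt{a_\pi^2+4s_\pi^2}}2\quad\text{if }0<\delta_\mu=o(\delta_\pi).
\]

\paragraph{An efficient estimator.}
In the construction, replace each $s_q^2$ by $s_q^2+n^{-2/3}$. Put
\[
\eta=\max\{\gamma_n',\ \delta_+/\gamma_n\}^{1/10},\qquad R_q=\delta_q/\eta^2,\qquad \bar w_q=s_q^2+7\eta\delta_q^2 .
\]
Then $\eta\to0$. Split the sample into four blocks. Blocks 1, 2 and 4 have size $k=\lceil\eta n\rceil$, and block 3 has size $m=n-3k$. Write $\PP_j$ for the average over block $j$.

\emph{Step 1 (initial fits).} On block 1, regress $T$ on $\cG_\pi$ and regress $Y$ on $\{bT+g(X):|b|\le c_0,\ g\in\cG_\mu\}$ by least squares. Project the two fitted functions of $X$ onto $\cF_\pi$ and $\cF_\mu$ to obtain $\widehat\pi$ and $\widehat\mu$. All minimizations are to within $1/n$. Let $\widetilde\beta$ be the DML estimate
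\[
\PP_2[(Y-\widehat\mu)(T-\widehat\pi)]\big/\max\{\PP_2[T(T-\widehat\pi)],\ \sigma/2\},
\]
clipped to $[-c_0,c_0]$. Put
\[
\rho_\mu=Y-\widetilde\beta T-\widehat\mu(X),\qquad \rho_\pi=T-\widehat\pi(X),\qquad \varphi=\rho_\mu\rho_\pi .
\]
Let $\cF_q^\circ$ and $\cG_q^\circ$ be the classes obtained by subtracting the fit of nuisance $q$ from $\cF_q$ and $\cG_q$.

\emph{Step 2 (thinning).} Draw $\zeta$ uniformly from $[-n^{-1/2}\log n,\ n^{-1/2}\log n]$. Keep each observation of block 3 independently with probability $1-\eta+\zeta\varphi$. Put $\rho'=\rho/(1-\eta)$ for kept observations and $\rho'=0$ for the others.

\emph{Step 3 (confidence set).} Let $\chi(u)=1$ for $u\le1$ and $\chi(u)=2u$ for $u>1$. Let $\cC$ contain the pairs $f\in\cF_\mu^\circ\times\cF_\pi^\circ$ such that, for both $q$, we have $\|f_q\|\le R_q$ and
\begin{equation}\label{eq:C}
\PP_3[h(X)\,c\cdot\rho']-\ip{h}{c\cdot f}\ \le\ \bar w_q\,\chi\Big(\frac{\|h\|}{3\delta_q}\Big)
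\qquad\text{for all }h\in\cG_q^\circ-g(f_q)\text{ and all unit }c\in\RR^2 .
\end{equation}

\emph{Step 4 (affine approximation).} Consider the functions $A(f)=p_0+\ip{p_\mu}{f_\mu}+\ip{p_\pi}{f_\pi}$ with $p_0\in\RR$, $\|p_\mu\|\le R_\pi$ and $\|p_\pi\|\le R_\mu$. From a fixed countable dense set of them, choose the first that minimizes
\[
\sup_{f\in\cC}\big|\ip{f_\mu}{f_\pi}-A(f)\big|
\]
to within $1/n$. Take $A=0$ if $\cC$ is empty. Put $\widehat A=p_0+\PP_4[p_\mu\rho_\mu+p_\pi\rho_\pi]$.

\emph{Step 5 (correction).} With $\widehat J=\max\{\PP_3[T\rho_\pi]-\PP_4[Tp_\mu],\ \sigma/2\}$, output
\[
\widehat\beta=\widetilde\beta+(\PP_3\varphi-\widehat A)/\widehat J,\qquad\text{clipped to }[-c_0,c_0].
\]

The average $\PP_3\varphi$ uses all of block 3. Step 2 serves only to make the remaining bias asymptotically independent of this average, so that squared bias and variance add.

\begin{theorem}[Upper bound]\label{thm:upper}
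Uniformly over $\cF_q\in\cH_n(a_q,s_q)$ and $P\in\cP(\cF_\mu,\cF_\pi)$,
\[
\EE_P(\widehat\beta-\beta)^2\le(1+o(1))\Big\{\frac1{n\sigma}+\frac{B^2}{\sigma^2}\Big\}.
\]
For every $\epsilon>0$ and all large $n$, the interval
\[
\widehat\beta\ \pm\ (1+\epsilon)\,\cv_\alpha\Big(\frac B\sigma,\frac1{\sqrt{n\sigma}}\Big)
\]
has coverage at least $1-\alpha$ over the same classes and laws.
\end{theorem}

The two theorems together give the main result.

\begin{corollary}[Efficiency bound]\label{cor:main}
As $n\to\infty$,
\[
\cE_n\sim\frac1{n\sigma}+\frac{B^2}{\sigma^2},
\qquad
\cL_n\sim\cv_\alpha\Big(\frac B\sigma,\frac1{\sqrt{n\sigma}}\Big).
\]
\end{corollary}

The joint selection principle of \citet{hu2026} now takes an exact form.

\begin{corollary}[Learner selection]\label{cor:select}
Let each nuisance $q$ have a finite library $\mathcal A_q$ of nonzero budget pairs $(a,s)$, and let $t>0$ solve
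\[
t^2=\sum_{q\in\{\mu,\pi\}}\ \min_{(a,s)\in\mathcal A_q}\Big(a+\frac{s^2}t\Big)^2 .
\]
Choose for each nuisance a learner that minimizes $a+s^2/t$. This pair minimizes $B$ among all pairs. If it satisfies \eqref{eq:seq}, then Corollary~\ref{cor:main} holds with its value of $B$ even when $\cF_q$ is required to lie in $\cH_n(a,s)$ for every $(a,s)\in\mathcal A_q$. Hence no use of the whole library improves asymptotically on this pair.
\end{corollary}

The formula is not particular to the PLM. Suppose that we observe $(X,D,DY)$, where $D$ is binary and $|Y|\le c_0$, and that
\[
P(D=1\mid X)=\pi(X)\in[\kappa,1],\qquad \EE[Y\mid X,D=1]=\mu(X),\qquad \Var(Y\mid X,D=1)\le1
\]
for a fixed $\kappa\in(0,1/2]$. The target is $\psi=\int\mu\,d\nu$. Under ignorability, this covers a mean with missing outcomes, a mean potential outcome, and the value of a fixed deterministic policy. Define $\cE_n$ and $\cL_n$ for this model as before, with $L\ge3c_0/\sqrt\kappa$ and $\Lambda\ge3/\kappa$.

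\begin{theorem}[Missing outcomes]\label{thm:missing}
Assume \eqref{eq:seq}, $\delta_\pi=O(\delta_\mu)$ and $\sqrt n\,\delta_\mu\to\infty$. Define
\[
r_q=a_q+\frac{s_q^2}t,\qquad t^2=\kappa r_\mu^2+\frac{r_\pi^2}{\kappa(1-\kappa)},\qquad B_\kappa=r_\mu r_\pi .
\]
Then $\cE_n\sim1/(n\kappa)+B_\kappa^2/\kappa^2$ and $\cL_n\sim\cv_\alpha\big(B_\kappa/\kappa,\ 1/\sqrt{n\kappa}\big)$.
\end{theorem}

The weights in the equation for $t$ are the Fisher informations of the two nuisances at the weakest permitted overlap.

\section{Discussion}\label{sec:disc}

With two black-box learners, the classical efficiency bound acquires one additional term, the square of an explicit bias. The same term determines the shortest honest fixed-length interval and the best choice of learners. The classical bound is recovered exactly when $\sqrt nB\to0$.

Several limitations remain. The estimator uses the known design and the known budgets, and we make no claim that it is computationally efficient. Condition (H3) makes the errors of the initial fits uniformly small compared with the noise, and we do not know whether the formula survives without it. Theorem~\ref{thm:missing} does not cover a propensity that is much harder to learn than the outcome regression. Finally, inequality \eqref{eq:matrix} below holds for any number of nuisances, but the reduction to its leading eigenvector uses the fact that there are two. The exact bound for a general interaction structure is open.

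\appendix

\section{Omitted Proofs in Section~\ref{sec:thms}}\label{app:A}

The lemmas stated here are proved in Appendix~\ref{app:B}. Write $\sB(a,w)$ for the value of $B$ in \eqref{eq:B} when $s_q^2=w_q$.

\begin{lemma}\label{lem:B}
Let $w_q=s_q^2$.
\begin{itemize}
\item[(i)] Let $\tau\ge0$ and let $c$ be a unit vector. If $\tau^2|c_q|\le a_q\tau+w_q$ for both $q$, then $\tau^2|c_\mu c_\pi|\le\sB(a,w)$.
\item[(ii)] If $\epsilon>0$, $\omega\ge0$ and $0\le w_q'\le w_q+\epsilon\delta_q^2+\omega$, then $\sB(a,w')\le(1+3\epsilon)^2\sB(a,w)+(3+1/\epsilon)\omega$.
\item[(iii)] $t\asymp\delta_+$ and $\delta_-^2\lesssim B\asymp B_{\rm HS}\le\delta_\mu\delta_\pi$, with universal constants.
\end{itemize}
\end{lemma}

We also use some elementary properties of $\cv_\alpha$. For $h\ge b\ge0$ and $v>0$,
\begin{equation}\label{eq:fold}
P(|b+vZ|>h)=\tfrac12P(|vZ|>h-b)+\tfrac12P(|vZ|>h+b),
\end{equation}
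and this probability is nondecreasing in $b$ and in $v$. If $z_p$ denotes the standard normal $p$-quantile, then $b+vz_{1-\alpha}\le\cv_\alpha(b,v)\le b+vz_{1-\alpha/2}$. Hence $\cv_\alpha$ is continuous, positively homogeneous, nondecreasing in both arguments, and of order $b+v$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two lemmas. The first is a form of the soft-covering lemma of \citet{wyner1975} and \citet{hv1993}.

\begin{lemma}\label{lem:cover}
Under a law $Q$, let $\phi_1,\dots,\phi_M$ be independent uniform signs that are independent of a variable $S$. Put $dP_j=(1+\phi_jS)\,dQ$. All of these may depend on $n$. If $\|S\|_\infty\to0$, $M\to\infty$ and $\limsup n\,\EE_QS^2/(2\log M)<1$, then the total variation distance between $M^{-1}\sum_jP_j^{\otimes n}$ and $Q^{\otimes n}$ tends to zero.
\end{lemma}

\begin{lemma}\label{lem:lam}
Let $\{Q_\vartheta\}$ be differentiable in quadratic mean at $\vartheta=0$, with Fisher information $1/V$, and let $b_n\ge0$. Suppose that for every $z\in\RR$ and each sign, a model $\cP_n$ contains finitely many laws with the following two properties. They share the target value $z/\sqrt n\pm b_n+o(n^{-1/2})$. A mixture of their $n$-fold products is within $o(1)$ of $Q_{z/\sqrt n}^{\otimes n}$ in total variation. Then the minimax mean-squared error over $\cP_n$ is at least $(1-o(1))(V/n+b_n^2)$, and the minimax half-length is at least $(1-o(1))\cv_\alpha(b_n,\sqrt{V/n})$.
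\end{lemma}

\emph{The experiment.} Fix $\theta\in(0,1)$ and suppose first that $B>n^{-2/3}$. Since $t^2\ge2B$, we have $nt^2\to\infty$, and $t\to0$ by Lemma~\ref{lem:B}(iii). Put
\[
M=\lceil e^{nt^2/2}\rceil,\qquad u=\theta r_\pi/\sqrt\sigma,\qquad v=\theta r_\mu/\sqrt\sigma,\qquad \lambda=(1-u^2)^{-1/2}.
\]
Let $\Omega=\{x:x_1\le\sigma\}$. Let $\phi_j(x)$ be the sign given by the $j$th binary digit of $x_1/\sigma$ on $\Omega$, and of $(x_1-\sigma)/(1-\sigma)$ off $\Omega$. The variables $\phi_j(X)$ are independent uniform signs, independent of $1_\Omega(X)$. Take
\[
\cF_\mu=\{\pm v1_\Omega\phi_j:j\le M\},\qquad \cF_\pi=\{\lambda u1_\Omega\phi_j:j\le M\}.
\]
Given $j$, a sign and a coefficient $\beta=o(1)$, generate an observation as follows. Put $T=\lambda U$, where $U=0$ off $\Omega$, and where on $\Omega$ the variable $U\in\{-1,1\}$ has conditional mean $u\phi_j(X)$. Let $Y\in\{-1,1\}$ have mean $\beta T\pm v1_\Omega\phi_j(X)$ given $(X,T)$. Then $\Var(T\mid X)=1_\Omega(X)$, and the law lies in $\cP(\cF_\mu,\cF_\pi)$ for large $n$.

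\emph{The budgets.} We show that $\cF_q\in\cH_n(a,s)$ for large $n$, simultaneously for all $(a,s)$ with
\begin{equation}\label{eq:adm}
r_q\le a+s^2/t .
\end{equation}
The members of $\cF_q$ have norm $(\theta+o(1))r_q$, so $\cG_q=(1-a/r_q)_+\,\cF_q$ satisfies (H1). This class has at most $2M$ members. They have a common norm $\varrho\le(\theta+o(1))s^2/t$ and supremum norm $\varrho/\sqrt\sigma$. In the definition of $\cR_n$, the term involving the fixed center $g$ has mean zero. The Bernstein maximal inequality \citep[Corollary~2.6]{blm2013} therefore bounds $\cR_n$ at every radius by
\[
\varrho\sqrt{\frac{2\log(2M)}n}+\frac{L\varrho\log(2M)}{3n\sqrt\sigma}=(1+o(1))\,\varrho t\le(\theta+o(1))s^2 .
\]
This gives (H2). Condition (H3) holds because $\cF_q$ has uniform diameter $O(\delta_+)=o(\gamma_n')$.

\emph{Indistinguishability.} Given $X\in\Omega$, the probability of the pair $(U,Y)$ is
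\[
\tfrac14(1+u\phi_jU)\{1+Y(\beta\lambda U\pm v\phi_j)\}
=\tfrac14\big[1+\vartheta UY+\phi_j\{uU+(\beta\lambda u\pm v)Y\}\big],
\qquad \vartheta=\beta\lambda\pm uv .
\]
Let $Q_\vartheta$ be the law of $(X,U,Y)$ obtained by deleting the term in $\phi_j$. This family does not depend on $n$, and its Fisher information at zero is $\sigma$. Fix $z\in\RR$ and choose $\beta$ so that $\vartheta=z/\sqrt n$. Then
\[
\beta=z/\sqrt n\mp b_n+o(n^{-1/2}),\qquad b_n=uv/\lambda\sim\theta^2B/\sigma .
\]
The likelihood ratio with respect to $Q_\vartheta$ is $1+\phi_jS$, where
\[
S=|U|\,\frac{uU+(\beta\lambda u\pm v)Y}{1+\vartheta UY},
\qquad
\EE_{Q_\vartheta}S^2\sim\sigma(u^2+v^2)=\theta^2t^2 .
\]
Lemma~\ref{lem:cover} applies because $\theta<1$. Hence Lemma~\ref{lem:lam} applies with $V=1/\sigma$.

For those $n$ with $B\le n^{-2/3}$, take $u=v=0$ and $\cF_q=\cG_q=\{0\}$. The hypothesis of Lemma~\ref{lem:lam} then holds with $b_n=0$, and $B=o(n^{-1/2})$ is negligible. Letting $\theta\uparrow1$ completes the proof.
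\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound in (H2) is nondecreasing in $s$, so replacing $s_q^2$ by $s_q^2+n^{-2/3}$ only enlarges $\cH_n$. By Lemma~\ref{lem:B}(ii) with $\epsilon=1/\log n$, it increases $B$ by at most $o(B+n^{-1/2})$. We may therefore work with the enlarged budgets. Then
\begin{equation}\label{eq:scales}
\delta_-\gtrsim n^{-1/3},\qquad \delta_+=O(\eta^{10}),\qquad\text{and so}\qquad \eta\gtrsim n^{-1/30},\quad \eta^2\delta_-\gtrsim n^{-2/5},\quad B\gtrsim n^{-2/3}.
\end{equation}

The central lemma is deterministic. It holds for every value of the data.

\begin{lemma}[Affine approximation]\label{lem:affine}
Suppose that (H1) holds for $(\cF_q^\circ,\cG_q^\circ)$, that $\eta\le1/10$, and that $\cC$ is not empty. Then some affine function $A$ with $\|p_\mu\|\le R_\pi$ and $\|p_\pi\|\le R_\mu$ satisfies
\[
\sup_{f\in\cC}|\ip{f_\mu}{f_\pi}-A(f)|\le\sB(a,\bar w).
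\]
\end{lemma}

The next lemma analyzes Steps 2--4. We state it for general inputs so that it also serves Theorem~\ref{thm:missing}.

\begin{lemma}\label{lem:core}
Assume \eqref{eq:scales} and $\eta\to0$. Let $\rho=(\rho_\mu,\rho_\pi)$ and $\varphi$ be nonrandom, uniformly bounded functions of one observation. Let $\cF_q^\circ,\cG_q^\circ$ be nonrandom, uniformly bounded classes that satisfy (H1) and (H2) with $\Lambda=3$. Put $\bar\rho=\EE[\rho\mid X]$. Suppose that for some $f\in\cF_\mu^\circ\times\cF_\pi^\circ$ with $\|f_q\|\le R_q$, and uniformly over unit vectors $c$,
\begin{equation}\label{eq:core}
\begin{gathered}
\|\bar\rho_q-f_q\|=O(\eta^2\delta_-),\qquad \|\bar\rho_q\|_\infty+|\EE\varphi|=O(\eta^2),\\
\EE[(c\cdot\rho)^2\mid X]\le1+O(\eta^2),\qquad |c\cdot\rho|\le L .
\end{gathered}
\end{equation}
Put $N=\sqrt m\,(\PP_3\varphi-\EE\varphi)$. Then there is a random variable $b$ with $|b|\le B$ such that
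\begin{equation}\label{eq:Ah}
\ip{f_\mu}{f_\pi}-\widehat A=b-\sum_q\ip{p_q}{\bar\rho_q-f_q}+o_{L_2}(B+n^{-1/2}).
\end{equation}
Moreover, along any subsequence on which $\Var\varphi\to v$ and $(N,b/B)$ converges in law, the limit has independent coordinates, and the first is $N(0,v)$.
\end{lemma}

\begin{lemma}\label{lem:pilot}
With probability $1-O(n^{-2})$, the fits of Step 1 satisfy $\|\widehat\mu-\mu\|\le C\delta_\mu/\eta$ and $\|\widehat\pi-\pi\|\le C\delta_\pi/\eta$, and both errors are at most $\gamma_n'\le\eta^{10}$ in supremum norm. The same holds in the model of Theorem~\ref{thm:missing}, if one regresses $D$ on $\cG_\pi$ and $DY$ on $\{Dg(X):g\in\cG_\mu\}$.
\end{lemma}

\emph{Checking the inputs.} Put $f_\mu=\mu-\widehat\mu$, $f_\pi=\pi-\widehat\pi$, $\Delta=\beta-\widetilde\beta$ and $\sigma_P=\EE\varepsilon_T^2\ge\sigma$. On the event of Lemma~\ref{lem:pilot},
\[
J:=\EE[T\rho_\pi]=\sigma_P+\ip\pi{f_\pi}=\sigma_P+o(1),
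\qquad
\EE[(Y-\widehat\mu)\rho_\pi]=\beta J+\ip{f_\mu}{f_\pi}.
\]
Hoeffding's inequality on block 2 and \eqref{eq:scales} give, with probability $1-O(n^{-2})$,
\[
|\Delta|\le C\Big(\delta_\mu\delta_\pi/\eta^2+\sqrt{\log n/k}\Big)=O(\eta^2\delta_-).
\]
Because the estimator is clipped, the failure of these events contributes only $O(n^{-2})$ to the risk and to the non-coverage probability. We condition on blocks 1 and 2. To obtain uniformity, we argue along an arbitrary sequence of classes, laws, and values of these two blocks for which both events hold.

We have $\rho_\mu=\varepsilon_Y+f_\mu+\Delta T$ and $\rho_\pi=\varepsilon_T+f_\pi$. Hence $\rho=(\varepsilon_Y,\varepsilon_T)+O(\eta^2)$ uniformly, and
\[
\bar\rho_\mu=f_\mu+\Delta\pi,\qquad \bar\rho_\pi=f_\pi,\qquad \EE\varphi=\Delta J+\ip{f_\mu}{f_\pi}.
\]
Since $\EE[\varepsilon_Y\varepsilon_T\mid X]=0$ and $L>\sqrt2c_0$, the bounds \eqref{eq:var} imply \eqref{eq:core}. They also imply $\Var\varphi\le\sigma_P+o(1)$.

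\emph{Expansion.} Put $J'=J-\ip{p_\mu}\pi$. It equals $\sigma_P+o(1)$ for every value of the data, because $\|p_\mu\|\le R_\pi\to0$. By \eqref{eq:Ah},
\[
\PP_3\varphi-\widehat A=\Delta J'+N/\sqrt m+b+o_{L_2}(B+n^{-1/2}).
\]
Next, $\widehat J\ge\sigma/2$ and $\EE(\widehat J-J')^2\le C/m+CR_\pi^2/k=O(1/n)$. Thus $\Delta(J'/\widehat J-1)=o_{L_2}(n^{-1/2})$. The variable $1/\widehat J-1/\sigma_P$ is bounded and tends to zero in probability, and $\EE N^4=O(1)$. Before clipping, which can only reduce the error, we therefore have
\begin{equation}\label{eq:exp}
\widehat\beta-\beta=\frac{N/\sqrt n+b}{\sigma_P}+o_{L_2}(B+n^{-1/2}).
\end{equation}

\emph{Risk and coverage.} Asymptotic independence and uniform integrability give $\EE[Nb/B]\to0$. Hence
\[
\EE(\widehat\beta-\beta)^2\le\frac1{n\sigma_P}+\frac{B^2}{\sigma_P^2}+o(B^2+1/n),
\]
which proves the first claim.

Put $h_n=\cv_\alpha(B/\sigma,1/\sqrt{n\sigma})$. Every subsequence has a further subsequence along which $B/(\sigma h_n)\to b_0$, $1/(h_n\sqrt{n\sigma})\to v_0$, and the right side of \eqref{eq:exp} divided by $h_n$ converges in law to $b'+v'Z$. Here $\cv_\alpha(b_0,v_0)=1$, $v'\le v_0$ is a constant, and $b'$ is independent of $Z$ with $|b'|\le b_0\le1$. By \eqref{eq:fold},
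\[
P(|b'+v'Z|\ge1+\epsilon)\le P(|b_0+v_0Z|\ge1+\epsilon)<\alpha .
\]
The portmanteau theorem gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:main} and~\ref{cor:select}]
Corollary~\ref{cor:main} follows from the two theorems on letting $\epsilon\downarrow0$.

For Corollary~\ref{cor:select}, put $r_q=\min_{\mathcal A_q}(a+s^2/t)$ and $c_q=r_q/t$. These numbers solve \eqref{eq:B} for the selected pair, whose value of $B$ is therefore $t^2c_\mu c_\pi$. Every $(a,s)\in\mathcal A_q$ satisfies $t^2c_q\le at+s^2$. By Lemma~\ref{lem:B}(i), no other pair has a smaller value. Every $(a,s)\in\mathcal A_q$ also satisfies \eqref{eq:adm}, so the classes in the proof of Theorem~\ref{thm:lower} meet all the budgets of the library at once. Theorem~\ref{thm:upper}, applied to the selected pair, gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:missing}]
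Put $\sigma_\mu=\kappa^{-1/2}$ and $\sigma_\pi=\sqrt{\kappa(1-\kappa)}$. Let $B^\circ$ be the value of \eqref{eq:B} for the budgets $(a_q/\sigma_q,\ s_q/\sqrt{\sigma_q})$. The solution $t$ is the one in the theorem, and $B_\kappa=\sigma_\mu\sigma_\pi B^\circ$.

\emph{Upper bound.} Enlarge $s_q$ as before. Discard the members of $\cF_\pi$ that do not take values in $[\kappa,1]$, and condition on fits that satisfy Lemma~\ref{lem:pilot}. Define
\[
\varphi=\frac{D(Y-\widehat\mu)}{\widehat\pi},\quad
\rho_\mu=\frac\varphi{\sigma_\mu},\quad
\rho_\pi=\frac{\kappa(D-\widehat\pi)}{\sigma_\pi\widehat\pi},\quad
f_\mu=\frac{\mu-\widehat\mu}{\sigma_\mu},\quad
f_\pi=\frac{\kappa(\pi-\widehat\pi)}{\sigma_\pi\widehat\pi}.
\]
Apply the maps $\mu\mapsto f_\mu$ and $\pi\mapsto f_\pi$ to the target and learner classes. Since $\kappa/\widehat\pi\in[\kappa,1]$, multiplication by it preserves multipliers. Hence
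\[
\cR_n(u;\cG_\mu^\circ)=\cR_n(\sigma_\mu u;\cG_\mu)/\sigma_\mu,
\qquad
\cR_n(u;\cG_\pi^\circ)\le\cR_n(\sigma_\pi u/\kappa;\cG_\pi)/\sigma_\pi .
\]
As $\Lambda\ge3/\kappa$, the new classes satisfy (H1) and (H2) with $\Lambda=3$ and the rescaled budgets. Run Steps 2--4 with these budgets.

Up to uniform errors $O(\gamma_n')$, the conditional means of $\rho_\mu^2$, $\rho_\pi^2$ and $\rho_\mu\rho_\pi$ are, respectively,
\[
\frac\kappa\pi\Var(Y\mid X,D=1)\le1,\qquad \frac{\kappa(1-\pi)}{(1-\kappa)\pi}\le1,\qquad 0 .
\]
Also $|\rho_\mu|+|\rho_\pi|\le3c_0/\sqrt\kappa$ and $\bar\rho_\pi=f_\pi$. The difference $\bar\rho_\mu-f_\mu=f_\mu(\pi-\widehat\pi)/\widehat\pi$ has norm $O(\gamma_n'\delta_-/\eta)=O(\eta^9\delta_-)$. Thus \eqref{eq:core} holds, and $\Var\varphi\le1/\kappa+o(1)$. The sum in \eqref{eq:Ah} is $O(\eta^7\delta_\pi\delta_-)$. This is $o(B^\circ)$ by Lemma~\ref{lem:B}(iii) and the assumption $\delta_\pi=O(\delta_\mu)$.

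With $K=\sigma_\mu\sigma_\pi/\kappa$, we have $\EE\varphi=\psi-\int\widehat\mu\,d\nu+K\ip{f_\mu}{f_\pi}$. The estimator $\widehat\psi=\int\widehat\mu\,d\nu+\PP_3\varphi-K\widehat A$ therefore satisfies
\[
\widehat\psi-\psi=N/\sqrt n+Kb+o_{L_2}(B_\kappa+n^{-1/2}),\qquad |Kb|\le B_\kappa/\kappa .
\]
Clip it to $[-c_0,c_0]$ and conclude as after \eqref{eq:exp}.

\emph{Lower bound.} Fix $\theta\in(0,1)$ and $p\in(\kappa,1)$. Take $M$ and the signs $\phi_j$ as in the proof of Theorem~\ref{thm:lower}, with $\sigma=1$. Put $u=\theta r_\pi$ and $v=\theta r_\mu$ if $B_\kappa>n^{-2/3}$, and $u=v=0$ otherwise. Choose $\Theta$ with $n^{-1/2}+B_\kappa=o(\Theta)$ and $\Theta=o(\delta_\mu)$. This is possible because $B_\kappa\lesssim\delta_\mu\delta_\pi$. Let
\[
\cF_\pi=\{p+u\phi_j:j\le M\},\qquad
\cF_\mu=\{\psi\pm v\phi_j:\ j\le M,\ \psi\in n^{-1}\mathbb Z,\ |\psi|\le\Theta\}.
\]
By the earlier calculation, the code terms use at most a fraction $\theta+o(1)$ of $a_q$ and of $s_q^2$. If $a_\mu\ge s_\mu$, leave the constant $\psi$ out of the learner. This adds at most $\Theta=o(a_\mu)$ to its approximation error. Otherwise include $\psi$ in the learner. This adds at most $\Theta/\sqrt n=o(s_\mu^2)$ to its complexity. Both classes are therefore admissible.

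Let $Y\in\{-1,1\}$. Given $X$, the event $D=0$ has probability $1-p-u\phi_j$, and the outcome $(D=1,Y)$ has probability
\[
\tfrac12(p+u\phi_j)\{1+Y(\psi\pm v\phi_j)\}
=\tfrac12\big[p(1+\vartheta Y)+\phi_j\{u+(u\psi\pm pv)Y\}\big],
\qquad \vartheta=\psi\pm uv/p .
\]
Deleting the terms in $\phi_j$ gives a family $Q_\vartheta$ with Fisher information $p$ at zero. For each $z$ and each sign, choose $\psi$ on the grid so that $\vartheta=z/\sqrt n+O(1/n)$. The $O(1/n)$ term changes $Q_\vartheta^{\otimes n}$ by $o(1)$ in total variation. The likelihood ratio has the form $1+\phi_jS$, with $\|S\|_\infty\to0$ and
\[
\EE_{Q_\vartheta}S^2=(1+o(1))\Big\{pv^2+\frac{u^2}{p(1-p)}\Big\}.
\]
If $u=v=0$, then $S=0$. Otherwise the term in braces equals $\theta^2t^2$ at $p=\kappa$, so Lemma~\ref{lem:cover} applies when $p$ is close enough to $\kappa$. Apply Lemma~\ref{lem:lam} with $V=1/p$ and $b_n=uv/p$. Then let $p\downarrow\kappa$ and $\theta\uparrow1$.
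\end{proof}

\section{Omitted Proofs in Appendix~\ref{app:A}}\label{app:B}

We use the inequality of \citet{bousquet2002} in the following form. Let $W$ be the supremum of the centered empirical averages, over $\ell$ independent observations, of a countable class of functions that contains zero. If the functions are bounded by $K$ and have variances at most $v$, then with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:bous}
W\le\EE W+\sqrt{2x(v+4K\,\EE W)/\ell}+Kx/\ell .
\end{equation}
Jensen's inequality gives $\ell\,\cR_\ell\le n\,\cR_n$ for $\ell\le n$.

\begin{proof}[Proof of Lemma~\ref{lem:B}]
(i) We may assume $\tau>0$. Then $\tau^2\le\sum_q(a_q+w_q/\tau)^2$, so $\tau\le t$. Put $c_q^*=r_q/t$. For both $q$,
\[
\tau^2|c_q|\le a_qt+w_q=t^2c_q^* .
\]
Since $c$ and $c^*$ are unit vectors, one of the two coordinates satisfies $|c_q|\le c_q^*$. Multiplying this by the displayed inequality for the other coordinate gives $\tau^2|c_\mu c_\pi|\le t^2c_\mu^*c_\pi^*=B$.

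(ii) Let $\tau$ and the unit vector $c$ be the solution of \eqref{eq:B} for $(a,w')$, so that $\tau^2c_q=a_q\tau+w_q'$ and $\sB(a,w')=\tau^2c_\mu c_\pi$. Put $x_q=a_q\tau+w_q$. Since $\tau\ge a_q$, we have $\delta_q^2\le2x_q$, and hence $\tau^2c_q\le(1+2\epsilon)x_q+\omega$. If $x_q\le\omega/\epsilon$ for some $q$, then $\sB(a,w')\le\tau^2c_q\le(3+1/\epsilon)\omega$. Otherwise $\tau^2c_q\le(1+3\epsilon)x_q$ for both $q$, and (i) applies to $\tau/(1+3\epsilon)$.

(iii) Suppose $\delta_\mu\le\delta_\pi$. From $t\ge r_q$ we get $t\ge a_q\vee s_q$, and then $r_q\le\delta_q$. Thus $\delta_\pi/2\le t\le\sqrt2\,\delta_\pi$. It follows that $r_\pi\asymp\delta_\pi$ and $B\asymp a_\mu\delta_\pi+s_\mu^2$. The last quantity lies between $\delta_\mu^2/2$ and $\delta_\mu\delta_\pi$. Finally, $B_{\rm HS}$ is the minimum of this quantity and $a_\pi\delta_\mu+s_\pi^2$, and the latter is at least $\delta_\mu\delta_\pi/4$.
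\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $L_j=dP_j^{\otimes n}/dQ^{\otimes n}$. Under $P_j$, the variable $\log(1+\phi_jS)$ has mean
\[
\EE_Q[(1+\phi_jS)\log(1+\phi_jS)]=(1/2+o(1))\,\EE_QS^2
\]
and variance $O(\EE_QS^2)$. By Chebyshev's inequality, there is a fixed $\lambda<1$ such that $\epsilon_n:=P_j^{\otimes n}(L_j>M^\lambda)\to0$.

Put $L_j'=L_j1\{L_j\le M^\lambda\}$ and work under $Q^{\otimes n}$. Given $S_1,\dots,S_n$, the variables $L_j'$ are independent and identically distributed. Their conditional mean $\bar L$ is at most $1$, and their conditional second moment is at most $M^\lambda$. Also $\EE(L_j-L_j')=\EE(1-\bar L)=\epsilon_n$. Hence
\[
\EE\Big|\frac1M\sum_jL_j-1\Big|\le2\epsilon_n+\EE\Big|\frac1M\sum_jL_j'-\bar L\Big|\le2\epsilon_n+M^{(\lambda-1)/2}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lam}]
Fix a sequence of estimators $\widehat\beta$. Put $e_z=\sqrt n\,\widehat\beta-z$ and $\bar b=\sqrt n\,b_n$, and let $\EE_z$ denote expectation under $Q_{z/\sqrt n}^{\otimes n}$. The local asymptotic minimax theorem \citep[Theorem~8.11]{vdv1998} states that, for every nonnegative nondecreasing function $l$,
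\begin{equation}\label{eq:LAM}
\sup_{I\subset\RR\text{ finite}}\ \liminf_n\ \max_{z\in I}\ \EE_z\,l(|e_z|)\ \ge\ \EE\,l(\sqrt V|Z|).
\end{equation}
It holds along subsequences and for randomized estimators.

For squared error, fix $K\ge1$. Truncate the two losses $(e_z\mp\bar b)^2$ at $2K(1+\bar b)^2$. Their average is at least
\[
\min\{e_z^2+\bar b^2,\ K(1+\bar b)^2\}\ge\bar b^2+(e_z^2\wedge K).
\]
Replacing each mixture by $Q_{z/\sqrt n}^{\otimes n}$, and ignoring the $o(n^{-1/2})$ term in the target, changes the expected truncated losses by $o(1+\bar b^2)$. For every finite $I$, $n$ times the maximal risk is therefore at least
\[
\bar b^2+\max_{z\in I}\EE_z(e_z^2\wedge K)-o(1+\bar b^2).
\]
Apply \eqref{eq:LAM} and let $K\to\infty$.

Now let $\widehat\beta\pm h_n$ have coverage at least $1-\alpha$. Fix $\epsilon>0$ and put $H=\max\{\sqrt n\,h_n+\epsilon,\ \bar b\}$. For each $z$, both events $|e_z\mp\bar b|>H$ have probability at most $\alpha+o(1)$ under $Q_{z/\sqrt n}^{\otimes n}$. Since $H\ge\bar b$, the average of their indicators equals
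\[
\tfrac12\,1\{|e_z|>H-\bar b\}+\tfrac12\,1\{|e_z|>H+\bar b\}.
\]
Pass to subsequences along which $H-\bar b$ and $H+\bar b$ converge in $[0,\infty]$. Apply \eqref{eq:LAM} with fixed thresholds slightly above these limits. With \eqref{eq:fold}, this gives
\[
\limsup_n P(|\bar b+\sqrt VZ|>H)\le\alpha .
\]
Because $\alpha<1/2$, we must eventually have $H>\bar b$, and so $H=\sqrt n\,h_n+\epsilon$. The density of $|\bar b+\sqrt VZ|$ is bounded below on $[\bar b,\ \bar b+\sqrt Vz_{1-\alpha/2}]$, uniformly in $\bar b$. Hence $H\ge\cv_\alpha(\bar b,\sqrt V)-o(1)$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
\emph{Two points of $\cC$.} Let $f,f'\in\cC$, fix $q$, and put $h=g(f_q')-g(f_q)$. Add \eqref{eq:C} for $(f,h)$ to \eqref{eq:C} for $(f',-h)$. The data cancel, and for every unit $c$,
\begin{equation}\label{eq:pair}
\ip{h}{c\cdot(f'-f)}\le2\bar w_q\,\chi\big(\|h\|/(3\delta_q)\big).
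\end{equation}
Take for $c$ the coordinate vector of $q$. By (H1), the left side is then at least $\|h\|^2-2a_q\|h\|$. If $\|h\|>3\delta_q$, we obtain
\[
\|h\|\le2a_q+\frac{4\bar w_q}{3\delta_q}\le2\delta_q+\frac{28}3\eta\delta_q<3\delta_q,
\]
a contradiction. The right side of \eqref{eq:pair} is therefore $2\bar w_q$.

\emph{Distributions on $\cC$.} Let $\Pi$ be a finitely supported distribution on $\cC$ with mean $\bar f$. Define the positive semidefinite $2\times2$ matrix
\[
\Gamma_{qq'}=\EE_\Pi\ip{f_q-\bar f_q}{f_{q'}-\bar f_{q'}} .
\]
Averaging \eqref{eq:pair} over independent $f,f'\sim\Pi$ gives $\EE_\Pi\ip{g(f_q)}{c\cdot(f-\bar f)}\le\bar w_q$. By (H1) and the Cauchy--Schwarz inequality, $\EE_\Pi\ip{f_q-g(f_q)}{c\cdot(f-\bar f)}\le a_q\sqrt{c^\top\Gamma c}$. Adding these bounds, for $c$ and for $-c$, yields
\begin{equation}\label{eq:matrix}
|(\Gamma c)_q|\le\bar w_q+a_q\sqrt{c^\top\Gamma c}\qquad\text{for both $q$ and every unit }c .
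\end{equation}
Let $\tau^2\ge\tau_2^2$ be the eigenvalues of $\Gamma$, and let $c$ be a unit eigenvector for $\tau^2$. Then \eqref{eq:matrix} reads $\tau^2|c_q|\le\bar w_q+a_q\tau$. The second eigenvector is $(-c_\pi,c_\mu)$, so $\Gamma_{\mu\pi}=(\tau^2-\tau_2^2)c_\mu c_\pi$. Lemma~\ref{lem:B}(i) now gives
\begin{equation}\label{eq:cov}
\big|\EE_\Pi\ip{f_\mu}{f_\pi}-\ip{\bar f_\mu}{\bar f_\pi}\big|=|\Gamma_{\mu\pi}|\le\sB(a,\bar w).
\end{equation}

\emph{Duality.} For fixed slopes $p=(p_\mu,p_\pi)$, the best intercept leaves an error equal to half the oscillation on $\cC$ of $\ip{f_\mu}{f_\pi}-\sum_q\ip{p_q}{f_q}$. The smallest possible error is therefore
\[
\min_p\ \sup_{\Pi,\Pi'}\ \tfrac12(\EE_\Pi-\EE_{\Pi'})\Big[\ip{f_\mu}{f_\pi}-\sum_q\ip{p_q}{f_q}\Big].
\]
The slopes range over a weakly compact convex set. The objective is affine and weakly continuous in $p$, and affine in $(\Pi,\Pi')$. By the minimax theorem of \citet{fan1953}, we may exchange the minimum and the supremum. Given $\Pi,\Pi'$ with means $\bar f,\bar f'$, choose $p_\mu=\bar f_\pi$ and $p_\pi=\bar f_\mu'$. These slopes are permitted, and
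\[
\sum_q\ip{p_q}{\bar f_q-\bar f_q'}=\ip{\bar f_\mu}{\bar f_\pi}-\ip{\bar f_\mu'}{\bar f_\pi'} .
\]
By \eqref{eq:cov} for $\Pi$ and for $\Pi'$, the objective at these slopes is at most $\sB(a,\bar w)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
\emph{The true pair lies in $\cC$.} Condition on $\zeta$. We have
\[
\bar\rho':=\EE[\rho'\mid X]=\bar\rho+\zeta\,\EE[\varphi\rho\mid X]/(1-\eta).
\]
Since $|\zeta|=o(\eta^2\delta_-)$ by \eqref{eq:scales}, the bounds on $\bar\rho$ in \eqref{eq:core} also hold for $\bar\rho'$. For a unit vector $c$ and large $n$, the variable $c\cdot(\rho'-\bar\rho')/(1+2\eta)$ is a multiplier.

Fix $q$, a unit vector $c$ and an integer $j\ge0$, and put $u=3\delta_q2^j$. Let $W$ be the supremum of $(\PP_3-\EE)[h\,c\cdot\rho']$ over $h\in\cG_q^\circ-g(f_q)$ with $\|h\|\le u$. Split $\rho'$ into $\rho'-\bar\rho'$ and $\bar\rho'$. Use the definition of $\cR_m$ for the first part, and symmetrization followed by the same definition for the second. For large $n$, this gives
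\[
\EE W\le\big(1+2\eta+2\|c\cdot\bar\rho'\|_\infty\big)\,\frac nm\,\cR_n(u;\cG_q^\circ)\le(1+6\eta)2^js_q^2 .
\]
The variances of the functions and $\EE W$ are both $O(u^2)$. By \eqref{eq:bous} with $x=4\log n$, we have $W\le\EE W+Cu\sqrt{\log n/n}$ with probability at least $1-n^{-4}$.

Take a union bound over both $q$, over the $O(\log n)$ values of $j$ needed to exhaust the bounded class, and over $n$ equally spaced unit vectors $c$. Passing to an arbitrary unit vector costs $O(1/n)$. Replacing $\EE[h\,c\cdot\rho']=\ip h{c\cdot\bar\rho'}$ by $\ip h{c\cdot f}$ costs $O(u\eta^2\delta_-)$. By \eqref{eq:scales}, these two costs and $u\sqrt{\log n/n}$ are all $o(2^j\eta\delta_q^2)$. So, with probability at least $1-n^{-2}$, the left side of \eqref{eq:C} is at most $2^j\bar w_q$ whenever $\|h\|\le3\delta_q2^j$. Taking the smallest such $j$ shows that $f\in\cC$.

\emph{Proof of \eqref{eq:Ah}.} Let $b^\circ=\ip{f_\mu}{f_\pi}-A(f)$, and let $b$ be $b^\circ$ clipped to $[-B,B]$. When $f\in\cC$, Lemmas~\ref{lem:affine} and~\ref{lem:B}(ii) give
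\[
|b^\circ|\le\sB(a,\bar w)+1/n\le(1+o(1))B .
\]
In all cases $|p_0|\le\sB(a,\bar w)+1/n+3R_\mu R_\pi$, so $b^\circ$ is bounded. Hence $b^\circ-b=o_{L_2}(B)$. Given block 3 and the thinning, $\widehat A$ has mean $A(f)+\sum_q\ip{p_q}{\bar\rho_q-f_q}$. Its conditional variance is at most $C\delta_+^2/(\eta^4k)=o(1/n)$. This proves \eqref{eq:Ah}.

\emph{Asymptotic independence.} The argument averages over a long interval of shifts, as in the Hunt--Stein theorem. Replace each discarded observation of block 3 by a symbol $\dagger$. The variable $b$ is a function of this censored sample alone, and does not otherwise depend on $\zeta$. Given $\zeta$, the censored observations are independent, with a common law $K_\zeta$ that is affine in $\zeta$. Explicitly,
\[
\frac{dK_{\zeta+x}}{dK_\zeta}=1+xS_\zeta,\qquad
S_\zeta=\frac{\varphi}{1-\eta+\zeta\varphi}\ \text{ if kept},\qquad
S_\zeta=\frac{-\EE\varphi}{\eta-\zeta\,\EE\varphi}\ \text{ at }\dagger .
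\]
The variable $S_\zeta$ has mean zero. Since $\EE\varphi=O(\eta^2)$, it is uniformly bounded, and $\EE(S_\zeta-\varphi+\EE\varphi)^2=O(\eta)$.

Fix $\lambda\in\RR$ and put $L_\lambda=\prod_{i=1}^m(1+\lambda S_{\zeta,i}/\sqrt m)$. Then $\EE L_\lambda^2=O(1)$. Along the subsequence in the statement, a Taylor expansion gives $\log L_\lambda=\lambda N-\lambda^2v/2+o_P(1)$. Multiplication by $L_\lambda$ changes the law of the censored sample in the same way as shifting $\zeta$ by $\lambda/\sqrt m$. This shift changes the uniform law of $\zeta$ by $O(1/\log n)$ in total variation. For every bounded continuous function $\Phi$, therefore,
\[
\EE[\Phi(b/B)L_\lambda]-\EE\,\Phi(b/B)\to0 .
\]
By uniform integrability, the limit $(N_\infty,b_\infty)$ satisfies
\[
\EE[\Phi(b_\infty)e^{\lambda N_\infty}]=e^{\lambda^2v/2}\,\EE\,\Phi(b_\infty)\qquad\text{for all }\lambda\in\RR .
\]
Uniqueness of the Laplace transform shows that $N_\infty$ has law $N(0,v)$ and is independent of $b_\infty$.
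\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Consider any one of the regressions, and let $q$ be its nuisance. Norms here are in $L_2(P)$. Let $F_0$ be the true regression function. Let $F_*$ be the member of the fitted class obtained by replacing the true nuisance with its approximant $g_*$, so that $\|F_*-F_0\|\le a_q$.

In the joint regression, $F=bT+g(X)$ satisfies
\[
\|F-F_*\|^2=(b-\beta)^2\,\EE\varepsilon_T^2+\|(b-\beta)\pi+g-g_*\|^2 .
\]
Hence $|b-\beta|+\|g-g_*\|\le C\|F-F_*\|$. For $F=Dg(X)$, the bound on $\|g-g_*\|$ follows from $\pi\ge\kappa$, and $D$ times a random sign is a multiplier. In every case, the Rademacher average of $\{F-F_*:\|F-F_*\|\le u\}$ over block 1 is at most $Cu/\sqrt k+\cR_k(Cu;\cG_q)$. By (H2) and $\cR_k\le\cR_n/\eta$, this is at most $\bar\delta u$ for all $u\ge\bar\delta$, where $\bar\delta=C\delta_q/\eta$ with $C$ large enough.

Let $\ell_F$ be the squared loss of $F$ minus that of $F_*$, and put $d_F=\|F-F_*\|$. Then $\EE\ell_F\ge d_F^2-2a_qd_F$. The loss is Lipschitz in $F$, because all variables are bounded. Apply symmetrization, the contraction principle, and \eqref{eq:bous} with $x=4\log n$ at the radii $2^j\bar\delta$. With probability at least $1-n^{-2}$, this gives
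\[
(\EE-\PP_1)\ell_F\le C\bar\delta\max\{d_F,\bar\delta\}\qquad\text{for all }F .
\]
The fitted $F$ has $\PP_1\ell_F\le1/n\le\bar\delta^2$, so $d_F\le C\bar\delta$. The fitted function of $X$ is therefore within $C\bar\delta$ of the true nuisance. Projection onto $\cF_q$ at most doubles this error, up to $1/n$. Finally, $C\bar\delta\le\gamma_n$ for large $n$ because $\delta_+\le\eta^{10}\gamma_n$. Condition (H3) then gives the bound in supremum norm.
\end{proof}

\end{document}
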